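# The Limits of Frame-Based Virtual Queues for Infinite-Horizon Average-Reward Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Triple-QA (Wei, Liu, and Ying 2022a) restarts a learner in every frame and updates a Lagrange multiplier with a virtual queue between frames. Its stated regret over $K$ steps is $\tilde O(K^{5/6})$. This paper shows how far that design can be improved.

With constant parameters that do not depend on the constraint threshold, and with random rewards, regret or violation is $\Omega(K^{3/4})$ for every restarted learner that acts on the scalarized reward alone. If the learner is only known to have regret $L^\theta$ in $L$ steps, the best exponent is $(2-\theta)/(3-2\theta)$. This holds even when frame lengths, bounded step sizes and small tightness constants follow arbitrary schedules fixed in advance. The exponent is $5/6$ at Triple-QA's $\theta=3/4$, and it is still $2/3$ when each frame is planned exactly in the true model. Both bounds are tight up to logarithms and use at most two states and four actions.

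## Introduction

A constrained Markov decision process (CMDP) asks an agent to maximize reward while keeping a utility above a threshold (Altman 1999). A common approach is to optimize $r+\lambda g$ for a while, measure the shortfall in utility, and move $\lambda$ in proportion to it. The accumulated shortfall is called a virtual queue (Neely 2010). Wei, Liu, and Ying (2022a) used this approach to design Triple-QA, a model-free algorithm for average-reward CMDPs that extends the episodic Triple-Q (Wei, Liu, and Ying 2022b). They stated $\tilde O(K^{5/6})$ regret with zero violation and asked whether a model-free algorithm can reach $\tilde O(\sqrt K)$.

For weakly communicating CMDPs, later efficient primal-dual algorithms reached $\tilde O(K^{3/4})$ (Ghosh, Zhou, and Shroff 2023) and $\tilde O(K^{2/3})$ (Yu, Baek, and Lee 2026). The latter plans over finite frames and updates the multiplier once per frame. Model-based methods of a different design reach $\tilde O(\sqrt K)$ (Chen, Jain, and Luo 2022; Yu, Bae, and Lee 2026). Yu, Bae, and Lee suggest, from the form of the upper bounds, that the changing multiplier causes the gap. The lower bounds we know for this setting are statistical (Jaksch, Ortner, and Auer 2010; Wei, Li, and Yang 2025) and correspond to the rate $\sqrt K$. This leaves the following question:

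*How much of the gap between $K^{5/6}$ and $\sqrt K$ can be closed by a better inner learner, or by a better schedule for the queue?*

Table 1 gives tight answers for each change. It also shows that the queue itself is responsible for part of the loss.

| Inner loop | Multiplier update | Lower bound on regret or violation | Regret attained with zero violation |
|---|---|---|---|
| Best restarted learner* | Queue, constant parameters | $\Omega(K^{3/4})$ | $\tilde O(K^{3/4})$ |
| Worst inner loop with regret $O(L^\theta)$ | Queue, any admissible schedule | $\tilde\Omega(K^{\frac{2-\theta}{3-2\theta}})$ | $O(K^{\frac{2-\theta}{3-2\theta}})$ |
| Exact planning of each frame | Queue, any admissible schedule | $\tilde\Omega(K^{2/3})$ | $O(K^{2/3})$ |
| Best restarted learner* | Any rule, equal frames | $\Omega(K^{2/3})$ | $\tilde O(K^{2/3})$ |

Table 1: The results of this paper (*these lower bounds use random rewards).

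Related lower bounds exist in optimization. Online convex optimization with $N$ switches has regret of order $K/\sqrt N$ against an adaptive adversary (Chen et al. 2020). Our instances are stationary and have one multiplier, so an adaptive search escapes that bound (Theorem 4). Our proofs must therefore use the form of the update, as do the lower bounds for methods with predetermined coefficients (Arjevani and Shamir 2016).

Theorems 1 and 2 are the main contributions. Theorem 3 is a standard drift argument, and Theorem 4 adapts the three-point search of Agarwal et al. (2011). We also show that the pseudo-code of Triple-QA, as printed, can have linear violation. None of our theorems relies on its stated guarantee.

## Preliminaries

We consider finite CMDPs whose chain is irreducible and aperiodic under every stationary policy. At step $k$ the agent receives a reward $r_k\in[0,1]$ and a utility $g_k\in[0,1]$. Their joint law depends only on $(s_k,a_k)$, and their means are $r(s_k,a_k)$ and $g(s_k,a_k)$. Write $q(r)$ and $q(g)$ for the averages under an occupancy measure $q$, and let $J^*=\max\{q(r):q(g)\ge\rho\}$. Define

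$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K(J^*-r_k),\qquad \mathrm{Violation}(K)=\mathbb E\sum_{k=1}^K(\rho-g_k).$$

Zero violation means $\mathrm{Violation}(K)\le0$.

**Assumption 1** (Slater's condition). Some occupancy measure has $q(g)\ge\rho+\delta$, where $0<\delta\le1$.

**Assumption 2.** For every $\lambda\ge0$, the optimal relative value function for the reward $(r+\lambda g)/(1+\lambda)$ has span at most $\kappa$, where $\kappa\ge1$.

Assumption 2 holds whenever $\kappa$ bounds the diameter. The dual function

$$f(\lambda)=\max_q\{q(r)+\lambda(q(g)-\rho)\}$$

is convex. By LP duality its minimum over $\lambda\ge0$ is $J^*$, attained at some $\lambda^*\le1/\delta$. Mixing an optimal measure with the Slater measure gives

$$f(\lambda)\ge J^*-z/\delta+z\lambda\qquad(0\le z\le\delta).\tag{1}$$

Our lower bounds hold on the class $\mathcal M$ of CMDPs with at most two states, four actions, $\delta=1/8$ and diameter at most $2$, in which both relative value functions of every stationary policy have span at most $2$. The span parameter of Triple-QA is therefore at most $2$ on $\mathcal M$. For a given algorithm, let

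$$\mathcal E=\sup_{\mathcal M}\ \max\{\mathrm{Regret}(K),\mathrm{Violation}(K)\}.$$

If the algorithm has zero violation on $\mathcal M$, a positive lower bound on $\mathcal E$ is a lower bound on its regret.

## Two-Time-Scale Primal-Dual Schemes

A *queue scheme* splits the $K$ steps into frames of lengths $L_1,\dots,L_N$. In frame $T$, an inner loop chooses actions for the *feedback*

$$y_k=\frac{r_k+\lambda_Tg_k}{1+\lambda_T}.$$

The frame ends with a *report* $c_T$. Starting from $\lambda_1=0$, the multiplier follows

$$\lambda_{T+1}=\Pi_{[0,\Lambda]}\Big(\lambda_T+\frac{\rho+\epsilon_T-c_T}{\eta_T}\Big),\tag{2}$$

where $\Pi$ is projection and $2\le\Lambda\le\infty$. Unless stated otherwise, $c_T$ is the average utility received in the frame.

A *restarted learner* is an arbitrary randomized algorithm, run afresh in every frame, that sees only the states, its own actions and the feedback. Its memory and computation are unlimited.

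Triple-QA uses (2) with $\lambda=Z/\eta$, $L=K^{2/3}$ and $\eta=K^{1/6}$, and it reports an estimate computed by a utility critic. In the version analyzed in its Lemma 4, an update is kept when it lowers the combined value $Q+\lambda C$. That version is a restarted learner, because the recursion for $(Q+\lambda C)/(1+\lambda)$ involves only $y_k$. Our first theorem covers it and every replacement for it.

**Theorem 1** (Every learner). *Consider a queue scheme with constant parameters $L\mid K$, $\eta>0$ and $\epsilon\in[0,1]$, and any restarted learner. Let the report be any nonnegative function of the frame's states, actions, feedback, utilities and random seed. Suppose that the parameters, the learner and the report do not depend on $\rho$. With random rewards and utilities allowed, there is an absolute constant $c>0$ such that*

$$\mathcal E\ge c\max\big\{KL^{-1/2},\,K^{2/3}L^{1/6}\big\}\ge cK^{3/4}.$$

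One might hope to do better by locating the multiplier with short frames and large steps, and then slowing down. Call a schedule $(L_T,\eta_T,\epsilon_T)_{T\le N}$ *admissible* if it is fixed in advance, $\eta_T\ge1$, and $0\le\epsilon_T\le1/16$. The last condition is Triple-QA's requirement $\epsilon\le\delta/2$. No monotonicity is assumed.

We test schedules against two inner loops that are given the true model and break ties by a fixed order of the actions.

- The *exact planner* maximizes the expected total feedback of the frame. We assign it $\theta=0$.
- The *$\theta$-delayed planner*, for $0<\theta<1$, cycles through the actions for $\lceil L_T^\theta\rceil$ start-up steps and plans the rest of the frame exactly.

On $\mathcal M$, each has regret $O(L_T^\theta)$ for the feedback in frame $T$. Let

$$\beta(\theta)=\frac{2-\theta}{3-2\theta}.$$

**Theorem 2** (Every schedule). *For either planner, all sufficiently large $K$ and every admissible schedule,*

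$$\mathcal E\ge c_\theta\,K^{\beta(\theta)}/\log K,$$

*where $c_\theta>0$ depends only on $\theta$. This holds already for deterministic rewards and utilities and $\rho=1/2$.*

Constant parameters match both lower bounds.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Suppose that, for every $\lambda\ge0$ and initial state, the inner loop has expected regret at most $BL^\theta$ for the feedback, where $B\ge\kappa$ and $0\le\theta<1$. Choose $G\ge\max\{B,30/\delta\}$ and*

$$L=\lceil K^{1/(3-2\theta)}\rceil,\quad N=\lfloor K/L\rfloor,\quad\eta=\sqrt N,\quad\epsilon=G/\eta,\quad\Lambda=\infty.$$

*Act arbitrarily after frame $N$. If $\eta\ge2G/\delta$, then $\mathrm{Regret}(K)\le8GK^{\beta(\theta)}/\delta$ and $\mathrm{Violation}(K)\le0$.*

The analysis of Triple-QA charges $\tilde O(K^{1/2})=\tilde O(L^{3/4})$ to each frame. At $\theta=3/4$, Theorem 3 gives the same powers of $K$ for $L$, $\eta$, $\epsilon$ and the regret as that paper. By Theorem 2, no admissible schedule can derive a better exponent from this per-frame guarantee alone.

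The last theorem keeps the restarts and the equal frames but drops the queue.

**Theorem 4.** *(a) Use frames of equal length $L\mid K$, any restarted learner, and any rule that chooses $\lambda_T$ from $\rho$ and past observations. With random rewards and utilities allowed, $\mathcal E\ge cK^{2/3}$.*

*(b) Suppose Assumptions 1 and 2 hold. Suppose that, for every $\lambda$ and initial state, the realized regret of the inner loop is at most $BL^\theta$ with probability at least $1-K^{-2}$. Here $1/2\le\theta<1$, and $B\ge\kappa$ is at most polylogarithmic in $K$. Given $B$ and $\delta$, some rule with equal frames has regret $\tilde O(BK^{1/(2-\theta)}/\delta)$ and zero violation for all sufficiently large $K$.*

If $D\ge1$ bounds the diameter, UCRL2 has regret at most $34DS\sqrt{AL\log(L/p)}$ with probability at least $1-p$ (Jaksch, Ortner, and Auer 2010, Theorem 2). So $\theta=1/2$ is available on $\mathcal M$, and Theorems 1 and 4(a) are tight up to logarithms. For deterministic rewards, Zhang and Xie (2023) give a model-free learner with $\theta=1/2$.

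## Proof of the Main Theorems

### Notations

Let $\bar r_T$ and $\bar g_T$ be the average reward and utility in frame $T$. Call $u_T=\bar g_T-\rho$ the *surplus*, and put $\alpha_T=1/\eta_T$. The positive constants $c$ and $C$ may change from line to line. We describe a one-state CMDP by the mean pairs $(r,g)$ of its actions, repeating an action if fewer than four are listed.

### An Instance That Penalizes Oscillation

For $0<d\le1/32$ and $\rho\in[3/8,5/8]$, let $\mathsf K(d,\rho)$ have the actions

$$\text{inner: }(\tfrac58,\tfrac38),\ (\tfrac38,\tfrac58),\qquad\text{outer: }(\tfrac34-d,\tfrac14),\ (\tfrac14-d,\tfrac34).$$

Call frame $T$ *far* if $|\lambda_T-1|\ge16d$.

**Lemma 5.** *In $\mathsf K(d,\rho)$, the sum $\mathrm{Regret}(K)+\mathrm{Violation}(K)$ equals $d$ times the expected number of outer plays. In a far frame, the mean feedback of some outer action exceeds that of both inner actions by at least $d/3$.*

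*Proof.* Inner actions have $r+g=1$ and outer actions have $r+g=1-d$. Hence $J^*=1-\rho$, which gives the first claim.

Put $t=|\lambda_T-1|\ge16d$. In terms of $r+\lambda_Tg$, the better outer action beats the better inner action by $t/8-d\ge t/16$. Dividing by $1+\lambda_T\le2+t$ leaves at least $d/(2+16d)\ge d/3$. □

### Lower Bound for Every Learner

The queue needs large steps to reach $\lambda=1$ quickly. To stay near $1$ with large steps, it needs reports very close to $\rho+\epsilon$. We show that a restarted learner cannot extract enough information about $\rho$ from the multiplier to supply them.

Let $\xi$ have density $\phi^2$, where $\phi(x)=\sqrt{12}\,(1-8|x|)^+$. It has mean zero, and $|\xi|\le1/8$. A *smooth bandit* has four actions with feedback $m_a+\sigma\xi$, where $m_a\in[1/8,7/8]$, $\sigma\in(0,1]$, and $\xi$ is drawn afresh at each step.

In this subsection we add $\xi$ to the rewards of $\mathsf K(d,\rho)$ and leave its utilities deterministic. Each frame is then a smooth bandit with $\sigma=1/(1+\lambda_T)$.

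**Lemma 6.** *Consider two smooth bandits with scales in $[1/3,1]$ whose scales and corresponding means differ by at most $\Delta$. The laws of a learner's $L$-step record, including its seed, are within $C\sqrt L\,\Delta$ in total variation.*

*Proof.* The root density $\sigma^{-1/2}\phi((y-m)/\sigma)$ is supported in $[0,1]$ and is Lipschitz in $(m,\sigma)$, uniformly in $y$. So the Hellinger affinity of one observation is at least $1-C\Delta^2$ for every action. Integrating out the observations from last to first shows that the affinity $\mathsf a$ of the records is at least $1-CL\Delta^2$. Total variation is at most $\sqrt{1-\mathsf a^2}$. □

Let $\tau$ be the supremum, over smooth bandits, of the learner's expected regret in $L$ steps divided by $L$. Put $\omega=\mathcal E/K$.

**Lemma 7.** *For equal frames and any multiplier rule, $cL^{-1/2}\le\tau\le\omega$. If $d\ge6\tau$, the expected number of far frames in $\mathsf K(d,\rho)$ is at most $4N\omega/d$.*

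*Proof.* The first inequality is the usual two-point argument (Lattimore and Szepesvári 2020). Take $\sigma=1$ and all means $1/2$, and raise either the first or the second mean by $\Delta=cL^{-1/2}$. By Lemma 6, the two records are within $1/2$ in total variation for small $c$. The two per-step regrets therefore sum to at least $\Delta/2$.

For the second inequality, turn any smooth bandit into a member of $\mathcal M$ by setting $r_k=g_k=m_{a_k}+\sigma\xi_k$ and $\rho=0$. The feedback is the same for every multiplier, so the bandit's regret is paid in every frame.

Finally, by Lemma 5, the expected fraction of inner plays in a far frame is at most $3\tau/d\le1/2$. Hence $2K\omega\ge(dL/2)\,\mathbb E[\#\text{far frames}]$. □

*Proof of Theorem 1.* Lemma 7 gives $\mathcal E\ge cKL^{-1/2}$. For the other term we may assume $\omega\le2^{-11}$, since $K\ge K^{2/3}L^{1/6}$.

We first bound $\eta$ from above, using $\mathsf K(1/32,1/2)$. Reports are nonnegative, so $\lambda_T\le2(T-1)/\eta$. Thus at least $\min\{N,\eta/4\}$ frames have $\lambda_T\le1/2$ and are far. Lemma 7 allows at most $128N\omega<N$ far frames in expectation. Therefore

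$$L\eta\le512K\omega.\tag{3}$$

We next bound $\eta$ from below. Take $d=64\omega$ and $I=(1-16d,1+16d)$, which lies in $(1/2,3/2)$. For each $\rho\in[3/8,5/8]$, at most $N/16$ frames are far in expectation. The first frame is far, so $N\ge16$. Each far frame belongs to at most two consecutive pairs, so

$$\sum_{T<N}\mathbb P(\lambda_T\in I,\ \lambda_{T+1}\in I)\ge N-1-N/8\ge3N/4.\tag{4}$$

On the event in (4) the projection is inactive, and (2) gives $|\rho+\epsilon-c_T|\le32d\eta$.

Given the past and $\lambda_T=\lambda$, the report has a law $P_\lambda$ that does not depend on $\rho$ or $T$. Utilities are determined by actions, and the means and scale of the feedback are $1$-Lipschitz in $\lambda$. By Lemma 6, there is a grid $\mathcal G\subset I$ such that every $P_\lambda$ with $\lambda\in I$ is within $1/4$ in total variation of $P_\mu$ for some $\mu\in\mathcal G$. Since $\omega\sqrt L\ge c$, we may take

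$$|\mathcal G|\le1+Cd\sqrt L\le C'\omega\sqrt L.$$

Each term of (4) is therefore at most

$$\frac14+\sum_{\mu\in\mathcal G}P_\mu\{z:|\rho+\epsilon-z|\le32d\eta\}.$$

Average over $\rho$ uniform on $[3/8,5/8]$. This law has density $4$, so each summand has average at most $256d\eta$. Comparison with (4) gives $256d\eta|\mathcal G|\ge1/2$, and hence

$$\omega^2\eta\sqrt L\ge c.\tag{5}$$

Combining (3) and (5) gives $\omega^3\ge c\sqrt L/K$, that is, $\mathcal E\ge cK^{2/3}L^{1/6}$. The two lower bounds meet at $L=\sqrt K$, where both have order $K^{3/4}$. □

### Lower Bound for Every Schedule

We now use deterministic rewards and $\rho=1/2$. Set $b=K^{-(1-\theta)/(3-2\theta)}$, so that $Kb=K^{\beta(\theta)}$. Take $K$ large enough that $b\le2^{-18}$ and $Kb\ge128$.

We construct two instances that need different multipliers. The useful signal has size $b$, and in short frames it is outweighed by a bias in the wrong direction. The schedule must therefore place a large total step size on long frames, which Lemma 5 penalizes.

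**The instance $\mathsf F^+$.** There is one state, with actions

$$(\tfrac12,\tfrac12),\qquad(\tfrac14,\tfrac34),\qquad\text{tempting: }(\tfrac12+\tfrac b2,\tfrac12-b).$$

Here $J^*=1/2$, and regret plus violation equals $b/2$ times the number of tempting plays. The tempting action is uniquely optimal when $\lambda<1/2$.

**The instance $\mathsf F^-$.** The initial state has three actions that leave it unchanged:

$$\text{base: }(\tfrac12,\tfrac12),\qquad\text{cautious: }(\tfrac12-\tfrac b4,\tfrac12+b),\qquad\text{safe: }(0,\tfrac34).$$

For the delayed planner, add the action $(0,0)$ and place it before these three in the cycling order.

For the exact planner, add instead an action *dash* with pair $(3/4,3/8)$. It leads to a *recovery* state, where every action yields $(0,0)$ and returns to the initial state. In both versions $J^*=1/2$.

To make the second version irreducible and aperiodic, replace the next state by a uniform one with probability $\zeta>0$. By its *run* we mean the trajectory on which no replacement occurs. As $\zeta\to0$, the probability of the run tends to $1$, and $J^*\to1/2$ because the safe action supplies slack. Fix $\zeta$ so small that the regret is within $1$ of $\sum_k(1/2-r_k)$ along the run, and that all action values over at most $K$ steps, for $r+\lambda g$ with $\lambda\le1$, change by less than $1/32$. All other runs in this subsection are deterministic.

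Superscripts $+$ and $-$ refer to the runs on $\mathsf F^+$ and $\mathsf F^-$.

**Lemma 8.** *In every frame, $u_T^+\ge-b$ and $u_T^-\le1/4$. If $\lambda_T^-\le1$, then*

$$u_T^-\le b-L_T^{\theta-1}/32.\tag{6}$$

*If $\mathcal E\le Kb/64$, some frame $T^*$ has $\lambda^+_{T^*}\ge1/2$ and $\lambda^-_{T^*}\le1/4$.*

*Proof.* The first two bounds hold at every step.

Suppose $\lambda_T^-\le1$, so that base beats safe. For the delayed planner, each full or partial start-up cycle has total surplus at most $-1/8$ and length at most $4$. Every later step has surplus at most $b$. This gives (6).

For the exact planner, compare actions by $r+\lambda_T^-g$. Dash beats every other action by at least $1/16$ over one step. Dash followed by recovery loses at least $1/4$ against two base steps. So, from the initial state, the planner dashes exactly when one step remains in the frame. The last step of the frame is thus a dash or a recovery step, with surplus at most $-1/8$. This again gives (6).

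Now suppose $\mathcal E\le Kb/64$. Then $\mathsf F^+$ has at most $K/16$ tempting plays. In $\mathsf F^-$, a dash and its recovery together lose $1/4$ in reward, and every other non-base step loses at least $b/4$. Allowing for a final dash and for $\zeta$,

$$\mathrm{Regret}(K)\ge\tfrac b4\,\#\{\text{non-base steps}\}-2.$$

So there are at most $K/8$ non-base steps. At least half of the start-up steps are non-base, so there are at most $K/4$ start-up steps. They occur at the same times in both instances.

Some step outside start-up therefore plays base in $\mathsf F^-$ and does not play the tempting action in $\mathsf F^+$. Cautious beats base when $\lambda>1/4$, so the frame of this step has the stated multipliers. □

Call a frame *long* if $L_T\ge\ell:=(2^{12}b)^{-1/(1-\theta)}$, and *short* otherwise.

**Lemma 9.** *If $\mathcal E\le Kb/64$, there is an interval of frames on which*

$$\sum_{\text{long}}\alpha_T-63\sum_{\text{short}}\alpha_T\ge\frac1{8b}.\tag{7}$$

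*Proof.* Let $D_T=\min\{\lambda_T^+,1/2\}-\lambda_T^-$. Then $D_1=0$ and $D_{T^*}\ge1/4$. Let $T_0$ be the last frame before $T^*$ with $D_{T_0}\le0$, and take $T_0\le T<T^*$.

Since $D_{T+1}>0$, we have $\lambda^-_{T+1}<1/2$. The upper projection is thus inactive, and

$$\lambda_{T+1}^-\ge\lambda_T^-+\alpha_T(\epsilon_T-u_T^-).$$

As $\alpha_T\le1$ and $u_T^-\le1/4$, this forces $\lambda_T^-<1$, so (6) applies. Since $u_T^+\ge-b$, the quantity $\min\{\lambda^+,1/2\}$ rises by at most $\alpha_T(\epsilon_T+b)$. The tightness constant cancels, leaving

$$D_{T+1}-D_T\le\alpha_T\big(2b-L_T^{\theta-1}/32\big).$$

The bracket is at most $2b$ for long frames and at most $-126b$ for short frames. Sum over $T_0\le T<T^*$ and divide by $2b$. □

*Proof of Theorem 2.* Restrict the supremum in $\mathcal E$ to deterministic rewards and utilities and $\rho=1/2$; Lemmas 8 and 9 use only such instances. We may assume $\mathcal E\le Kb/64$.

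Let $T_1<\dots<T_n$ be the long frames of the interval in Lemma 9. For $i<n$, put

$$\Delta_i=\Big(\frac{\alpha_{T_i}}{32}-\sum_{T_i<T<T_{i+1}}\alpha_T\Big)^+\le\frac1{32}.$$

These numbers depend only on the schedule. By (7) and $\alpha_{T_n}\le1$,

$$\sum_{i<n}\Delta_i\ge\frac1{32}\Big(\frac1{8b}-1\Big)\ge\frac1{512b}.$$

Let $\Delta_{(j)}$ be the $j$th largest of them. Since $\sum_{j\le K}1/j\le1+\log K$, some $j$ satisfies

$$j\Delta_{(j)}\ge\frac1{512b(1+\log K)}.\tag{8}$$

Run the scheme on $\mathsf K(d,1/2)$ with $d=\Delta_{(j)}/32$. Every frame moves the multiplier by at most $\alpha_T/2$.

In a long frame, start-up occupies a fraction at most $2L_T^{\theta-1}\le1/32$ of the steps, and all remaining steps play one action. So $u_T$ is within $1/64$ of one of $\pm1/8,\pm1/4$. As $\epsilon_T\in[0,1/16]$, we get $|\epsilon_T-u_T|\ge1/32$.

Take an index $i$ with $\Delta_i\ge32d$. If frame $T_i$ is not far, its update is not projected, and it moves the multiplier by at least $\alpha_{T_i}/32$. Subtracting the movement in the intervening short frames gives

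$$|\lambda_{T_{i+1}}-\lambda_{T_i}|\ge\Delta_i\ge32d.$$

Hence one of the frames $T_i$ and $T_{i+1}$ is far.

There are at least $j$ such indices, so at least $j/2$ long frames are far. Each contains at least $\ell/2$ outer plays. Lemma 5 and (8) give

$$2\mathcal E\ge\frac{dj\ell}4\ge\frac{c\,\ell}{b\log K}.$$

Finally, $\ell/b$ equals $K^{\beta(\theta)}$ times a constant depending only on $\theta$. □

### The Matching Upper Bound

*Proof of Theorem 3.* Let $R$ and $V$ be the regret and violation in the $N$ complete frames, and let $x=\mathbb E\lambda_{N+1}$. Since $\eta\le L^{1-\theta}$, we have $BL^{\theta-1}\le\epsilon$. The inner guarantee and (1) with $z=2\epsilon$ give

$$\mathbb E[\bar r_T+\lambda_Tu_T\mid\text{past}]\ge f(\lambda_T)-\epsilon(1+\lambda_T)\ge J^*-3\epsilon/\delta+\epsilon\lambda_T.$$

From (2),

$$\tfrac\eta2(\lambda_{T+1}^2-\lambda_T^2)\le\lambda_T(\epsilon-u_T)+2/\eta.$$

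Sum over frames, and use $2/\eta\le\epsilon/\delta$, $N\epsilon=G\eta$ and Jensen's inequality:

$$\tfrac12L\eta x^2+R\le4GL\eta/\delta.\tag{9}$$

Summing (2) without the projection gives $V\le L\eta(x-G)$. The Bellman inequality for $r+\lambda^*g$ gives

$$-R\le\lambda^*V+(1+\lambda^*)\kappa\le L\eta(x+2G)/\delta.$$

Substituting into (9) yields $x^2\le(2x+12G)/\delta$. If $x>G-1$, then $G\le2x$ and so $x\le26/\delta$. This contradicts $G\ge30/\delta$. Thus $x\le G-1$ and $V\le-L$.

The remaining steps add less than $L$ to each of regret and violation. So the violation is at most zero. By (9) and $L\eta\le\sqrt{KL}\le\sqrt2K^{\beta(\theta)}$, the regret is at most $5GL\eta/\delta\le8GK^{\beta(\theta)}/\delta$. □

### Equal Frames without a Queue

*Proof of Theorem 4(a).* By Lemma 7 it suffices to show $\mathcal E\ge cL$, and we may assume $\tau\le1/192$. Fix $\rho=1/2$, and add the noise $\xi$ to the rewards.

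If $\lambda_1\le1/2$ with probability at least $1/2$, apply Lemma 7 to $\mathsf K(1/32,1/2)$. It gives $1/2\le128N\omega$, so $\mathcal E\ge L/256$.

Otherwise use one action $(3/4,1/2)$ and three copies of $(23/32,3/4)$, so that $J^*=3/4$. When $\lambda_1>1/2$, the copies lead by at least $1/16$ in mean feedback. They are then played in at least half of the first frame in expectation. No step has negative expected regret, so $\mathcal E\ge L/128$. □

*Proof of Theorem 4(b).* Set $L=\lceil K^{1/(2-\theta)}\rceil$, $\Lambda=4/\delta$, and

$$\epsilon=\frac{CL\log K}K,\qquad e=\frac{CB}\delta L^{\theta-1}\sqrt{\log(K/\delta)}.$$

For large $K$ we have $\epsilon\le\delta/2$ and $e<1/2$. Put $F(\lambda)=f(\lambda)-\epsilon\lambda$ and $v_T=u_T-\epsilon\in[-2,2]$. Since $F(\lambda)\ge\lambda\delta/2$ and $F(0)\le1$, the minimum $F^*$ is attained at some $\mu^*\le2/\delta$. Also $F^*\ge J^*-\epsilon/\delta$ by (1), and $F(\Lambda)\ge2>F^*+2e$.

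With probability at least $1-2/K$, every frame and every $\mu\in[0,\Lambda]$ satisfy

$$\bar r_T+\lambda_Tv_T\ge F(\lambda_T)-e,\qquad\bar r_T+\mu v_T\le F(\mu)+e.\tag{10}$$

The first inequality is the inner guarantee. The second follows from the Bellman inequality for $r+\mu g$, Assumption 2 and Azuma's inequality, applied on a $1/K$-grid of $\mu$. Failure adds at most $2$ to each expectation, so assume (10). Then

$$(\mu-\lambda_T)v_T\le F(\mu)-F(\lambda_T)+2e.\tag{11}$$

*Search.* Start with $[l,h]=[0,\Lambda]$. While $h-l>e$, run one frame at each of the points $x_1<x_2<x_3$ that cut $[l,h]$ into quarters. By (10), the observed values $\hat F_i=\bar r_T+x_iv_T$ are within $e$ of $F(x_i)$.

- If $\hat F_1>\hat F_2+4e$, set $l=x_1$.
- Otherwise, if $\hat F_3>\hat F_2+4e$, set $h=x_3$.
- Otherwise, stop.

This takes $O(\log K)$ frames. By convexity, $\mu^*$ stays in $[l,h]$. Moreover $F(h)>F^*+2e$, and the same holds at $l$ if $l>0$. By (11), every later frame at $h$ has $v_T>0$, and every later frame at $l>0$ has $v_T<0$.

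Put $W=h-l$. Every later frame at the midpoint has

$$W|v_T|\le32e.\tag{12}$$

This is immediate if $W\le e$. Otherwise the search stopped with $F(x_1),F(x_3)\le F(x_2)+6e$, and (12) follows from (11) with $\mu=x_1$ and $\mu=x_3$.

*Balancing.* Let $U$ be the sum of $v_T$ since the search ended. Use the multiplier $h$ if $U<-2$, use $l$ if $U>2$, and use the midpoint otherwise. Then $U\ge-4$ at all times, and $U\le4$ if $l>0$.

Consider $\max\{-U,0\}$. A frame at $h$ lowers it by exactly $v_T$, a frame at $l$ leaves it at zero, and a midpoint frame raises it by at most $|v_T|$. Hence $\sum_{\text{at }h}v_T\le\sum_{\text{midpoint}}|v_T|$. By (12), over the balancing frames,

$$\sum_T\lambda_Tv_T=lU+\sum_T(\lambda_T-l)v_T\le4\Lambda+48eN.$$

By (10), $F^*-\bar r_T\le\lambda_Tv_T+e$. Including the search and any incomplete last frame,

$$\mathrm{Regret}(K)\le K\epsilon/\delta+49eK+4\Lambda L+O(L\log K)=\tilde O\big(BK^{1/(2-\theta)}/\delta\big).$$

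Since $U\ge-4$, the violation is at most $O(L\log K)-K\epsilon$. This is at most zero for a large enough absolute constant $C$. □

## An Example for the Printed Algorithm

Algorithm 1 of Wei, Liu, and Ying (2022a) copies $(Q,C)$ into $(\hat Q,\hat C)$ only when neither entry increases. The proof of their Lemma 7 needs $\hat C\le C$, which this test does not maintain. We use their notation and the queue update in their Eq. (14).

**Proposition 10.** *On the one-state CMDP with actions $(1,0)$ and $(0,3/4)$ and $\rho=1/2$, the printed algorithm with its stated parameters has $\mathrm{Violation}(K)=K/2-O(K^{2/3}\log K)$, under any tie-breaking.*

*Proof.* Here $\kappa=1$ and $\gamma H=H-1$. Take $K$ large enough that $\epsilon\le1/2$. We check by induction that $Z=0$ and $\hat V=\hat W=H$.

While this holds, an action with pair $(r,g)$ that has been played $n$ times in the frame has

$$Q=H-1+r+\bar b_n,\qquad C=H-1+g+\bar b_n.$$

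By their Lemma 8, the averaged bonus satisfies $0<\bar b_n\le2\sqrt{(\chi+1)\iota/n}$.

For the first action $Q>H$, so the test always fails and $\hat Q=\hat C=H$. The second action passes the test by the time $n\ge64(\chi+1)\iota$. Its $\hat Q$ then falls below $H$, and it is not greedy again in that frame. Every greedy action thus has $\hat Q=\hat C=H$, and every report equals $1$. This completes the induction.

The second action is played $O(K^{1/3}\log K)$ times in each of $K^{1/3}$ frames, and the first earns no utility. □

## Conclusion

We proved tight limits for the two-time-scale design behind Triple-QA. With constant parameters and random rewards, a better restarted learner can lower the exponent to $3/4$ and no further. Admissible schedules do not improve the exponent guaranteed by a per-frame regret bound, and even exact planning of each frame leaves it at $2/3$.

Theorem 1 uses noise to keep the learner from reading the multiplier to unlimited precision, and we do not know whether it holds for deterministic rewards. We also do not prove a bound over all learners and all schedules at once. Our theorems do not rule out $\tilde O(\sqrt K)$ regret for model-free algorithms of other designs.
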